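# When Does Signal Temporal Logic Control Need a Clock? Static State Feedback for Bounded Specifications under Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback laws for signal temporal logic (STL) normally read a clock, and often a discrete mode. We determine when both can be dropped without loss. We consider real-analytic, accessible, control-affine systems without finite escape and with an input matrix of full column rank. The input and a matched disturbance have Euclidean bounds $\bar u>\bar w>0$. Call static feedback *complete* if, for every bounded STL formula, every compact set of initial states and every $\varepsilon>0$, one law $u=\kappa(x)$ comes within $\varepsilon$ of the worst-case robustness of the best history-dependent controller, outside a set of initial states of volume $\varepsilon$. We prove that static feedback is complete if and only if the state dimension is at least three and the drift lies somewhere outside the range of the input matrix. For driftless systems of dimension at least three we determine the loss exactly: it is that of executing a plan with a clock whose rate is wrong by up to $\bar w/\bar u$. The laws are smooth, saturated prescribed performance laws whose funnels are indexed by a function of the state. We give no bound on their Lipschitz constants.

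## I. Introduction

A temporal logic task constrains a whole trajectory, so the correct input at a given state seems to depend on what has happened before. Controllers for linear temporal logic therefore carry the state of an automaton [1]. Signal temporal logic (STL) [2] adds deadlines and waiting times, and its robust semantics [3], [4] measure the margin by which a task is met. Controllers for STL accordingly carry a clock as well.

Prescribed performance control (PPC) [5] confines an error to a time-varying funnel. Lindemann, Verginis, and Dimarogonas [6] applied it to the robustness of concave predicates. For fully actuated systems and a fragment of STL, they replaced abstraction and online optimization by an explicit feedback law, a timer, and a mode that counts completed tasks. Later work uses time-varying barrier functions [7], treats nested formulas [8], covers general formulas for fully actuated systems by spatiotemporal tubes [9], and handles input limits by hybrid logic [10]. All of these controllers depend on time. Sensitivity to clock faults has recently motivated time-invariant designs [11], [12]. We know of no result that says what time-invariant feedback can achieve for general STL formulas.

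This paper asks whether the timer and the mode of [6] are needed at all. We allow every bounded STL formula with continuous predicates, underactuation, an input bound $\bar u$, and a matched disturbance bounded by $\bar w<\bar u$. Under Assumptions 1 and 2 below, the answers are as follows.

1. Suppose the state dimension $n$ is at least three and the drift is somewhere outside the range of the input matrix. Then smooth static feedback approaches the optimal worst-case robustness over all causal controllers *with the same input bound*. One law serves all initial states in a compact set except for an arbitrarily small volume. For $\bar w>0$, both conditions are necessary (Theorem 4).
2. For driftless systems with $n\ge3$, the best robustness of static feedback is that of a plan executed with a clock of relative rate error $\bar w/\bar u$ (Theorem 5).

As a consequence, for the systems of [6] with $n\ge 3$ and no input bound, static feedback enforces every robustly satisfiable bounded formula, again outside a small volume (Corollary 1).

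Several ingredients are borrowed. Replacing time by a phase computed from the state is the idea of maneuver regulation [13] and of virtual constraints [14]. Self-crossings of a path are removed in [15] by adding a virtual coordinate to the controller; we use general position in the plant's own state space. Covering initial states by funnels or patches goes back to [16], [17], where the goal is convergence. Lemma 3 is a classical type of result in differential games [18]. The new points are that the phase keeps time under saturation and disturbance, that nearly all initial states can be fed into disjoint funnels under accessibility alone, and that the resulting guarantees are optimal.

Section II collects preliminaries and Section III states the problem. Section IV gives the control law on one bundle of trajectories, and Section V constructs the bundles. Section VI proves the main results. Examples and conclusions are in Sections VII and VIII.

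## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, Lebesgue measure is $\operatorname{vol}$, and $e^{tF}$ is the flow of a vector field $F$. Smooth means $C^\infty$. An *embedding* of a compact set is an injective smooth map with injective Jacobian.

We use Vitali's covering theorem in the following form [19, Ch. IV]. Suppose each point of a bounded set in $\mathbb R^k$ lies in arbitrarily small closed sets of a given family, with $\operatorname{vol}/\operatorname{diam}^k$ bounded below by a positive constant that may depend on the point. Then finitely many disjoint members cover the set up to arbitrarily small volume.

### A. Signals and Systems

Consider
$$\dot x=f(x)+g(x)(u+w),\qquad \|u\|\le\bar u,\quad \|w\|\le\bar w, \tag{1}$$
with $x\in\mathbb R^n$, measurable $u,w\in\mathbb R^m$, and $0\le\bar w<\bar u$. Put $\bar v:=\bar u-\bar w$ and $\nu:=\bar w/\bar u$.

**Assumption 1.** The maps $f$ and $g$ are real-analytic, and $g(x)$ has rank $m\ge1$ for all $x$. On each bounded time interval, the solutions of (1) from a bounded set exist and remain in a bounded set.

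**Assumption 2** (accessibility). The Lie algebra generated by $f$ and the columns of $g$ spans $\mathbb R^n$ at every point.

Let $\Pi(x)$ be the orthogonal projector onto $(\operatorname{range}g(x))^\perp$, and let
$$E:=\{x:\Pi(x)f(x)=0\}$$
be the set where the drift lies in the range of $g$. By analyticity, $E$ is either $\mathbb R^n$ or a closed null set.

**Lemma 1** [20, Sec. 2.8]. If initial states converge and the total inputs $d=u+w$ converge weakly in $L^2[0,T]$, then the solutions of (1) converge uniformly on $[0,T]$. Moreover, solutions from a bounded set satisfy $\|x(t)-x'(t)\|\le C(\|x(0)-x'(0)\|+\|d-d'\|_{L^1})$ on $[0,T]$ for some constant $C$.

**Lemma 2** (Krener [21]). Suppose the Lie algebra of a family of smooth vector fields spans $\mathbb R^n$ at $q$. Then there are members $F_1,\dots,F_n$ such that $(t_1,\dots,t_n)\mapsto e^{t_nF_n}\circ\dots\circ e^{t_1F_1}(q)$ has rank $n$ at some positive times. The members and times can be chosen with $t_1+\dots+t_n$ arbitrarily small.

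### B. Signal Temporal Logic (STL)

A predicate $\mu$ stands for $h(x)\ge0$, where $h$ is continuous. *Bounded* formulas are
$$\phi::=\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid F_{[a,b]}\phi\mid\phi_1\,\mathcal U_{[a,b]}\,\phi_2,\qquad 0\le a\le b<\infty .$$
Disjunction and $G_{[a,b]}$ are derived by negation.

**Definition 1** [4]. The robustness of a continuous signal $x$ is given by
$$\begin{aligned}
\rho^\mu(x,t)&=h(x(t)),\qquad \rho^{\neg\phi}=-\rho^\phi,\qquad \rho^{\phi_1\wedge\phi_2}=\min(\rho^{\phi_1},\rho^{\phi_2}),\\
\rho^{F_{[a,b]}\phi}(x,t)&=\max_{t_1\in[t+a,t+b]}\rho^\phi(x,t_1),\\
\rho^{\phi_1\mathcal U_{[a,b]}\phi_2}(x,t)&=\max_{t_1\in[t+a,t+b]}\min\Big(\rho^{\phi_2}(x,t_1),\min_{t_2\in[t,t_1]}\rho^{\phi_1}(x,t_2)\Big).
\end{aligned}$$

Write $\rho^\phi(x):=\rho^\phi(x,0)$. A positive value implies satisfaction and a negative value implies violation. By induction on $\phi$, this value depends only on the restriction of $x$ to some interval $[0,T]$. It is uniformly continuous in the supremum norm on bounded sets of signals.

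### C. Prescribed Performance Control (PPC)

PPC divides an error by a performance function $\gamma$ to obtain a normalized error $\xi$. It then feeds back a logarithmic transformation of $\xi$ that diverges at the funnel boundary [5]. In [6], the input points along $g^T$ times a gradient. We keep this structure and add the saturation $\operatorname{sat}(q):=q/\sqrt{1+\|q\|^2}$, for which
$$\|\operatorname{sat}(q)\|<1,\qquad q^T\operatorname{sat}(kq)\ge\|q\|-1/k\quad(k>0). \tag{2}$$

## III. Casting STL Control into a Static Framework

A *causal controller* maps disturbances to admissible inputs so that disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$. It may use clocks, modes, and unlimited memory. A *static law* is a locally Lipschitz map $\kappa:\mathbb R^n\to\mathbb R^m$ with $\|\kappa\|\le\bar u$. For a formula $\phi$ and an initial state $x_0$, define
$$J(x_0):=\sup_{\text{causal}}\ \inf_w\rho^\phi(x),\qquad J^\kappa(x_0):=\inf_w\rho^\phi(x)\ \text{ under }u=\kappa(x).$$

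A *plan* is a solution of
$$\dot z=f(z)+g(z)v,\qquad\|v\|\le\bar v. \tag{3}$$

**Lemma 3.** $J(x_0)$ is the maximum of $\rho^\phi(z)$ over the plans from $x_0$. It is continuous in $x_0$ and is approached by time-varying state feedback.

*Proof.* The maximum exists and is continuous by Lemma 1. Given a plan, apply $u=v(t)+\bar w\operatorname{sat}(kg^T(x)e)$ with $e=z(t)-x$. By (2), $e^T\dot e\le L\|e\|^2+\bar w/k$ for a Lipschitz constant $L$. Hence $x\to z$ as $k\to\infty$, uniformly in $w$.

Conversely, fix a causal controller. Let $w=0$ on $[0,\delta]$ and $w(t)=-\nu u(t-\delta)$ afterwards, which is well defined by causality. Along a sequence $\delta\to0$, the inputs and their shifts have a common weak limit $u_\infty$. Then $u+w$ converges weakly to $(1-\nu)u_\infty$, so the solutions converge to a plan. ∎

**Definition 2.** Static feedback is *complete* for (1) if the following holds. For every bounded formula, every compact $X_0\subset\mathbb R^n$ and every $\varepsilon>0$, some static law satisfies $J^\kappa\ge J-\varepsilon$ on $X_0$ outside a set of volume less than $\varepsilon$.

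Remark 1 will show that the exceptional set cannot be dropped.

**Problem 1.** Determine the systems (1) for which static feedback is complete.

The idea is to lay out plans that never meet. The state then reveals which plan is being executed and how far it has progressed.

**Definition 3.** A *channel* of length $S$ is an embedding $Z:[0,S]\times A\to\mathbb R^n$, where $A\subset\mathbb R^{n-1}$ is a closed ball, such that
$$\partial_\tau Z(\tau,\alpha)=f(Z)+g(Z)v(\tau,\alpha)$$
for a smooth $v$ with $\|v\|\le\bar v$. On its image, $\tau$ and $\alpha$ are smooth functions of $x$, and $\tau$ is called the *phase*.

It is a $(c,\varepsilon)$-*channel*, $c\ge1$, if there is a smooth $p:[0,S]\times A\to\mathbb R^n$ with
$$p^T\big(f(Z)+g(Z)d\big)\le1\ \text{ for }\|d\|\le\bar u+\bar w,\qquad \int_0^S\Big|p^T\partial_\tau Z-\frac1c\Big|\,d\tau<\varepsilon\ \text{ for all }\alpha. \tag{4}$$
Its *inlet* is $Z([0,\varepsilon]\times A)$.

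Feedback will keep the phase from running slow. Condition (4) expresses that the dynamics themselves keep it from running more than $c$ times too fast. We shall obtain (4) in two cases:

- **(D)** $E\ne\mathbb R^n$, with $c:=1$;
- **(K)** $f=0$, with $c:=(\bar u+\bar w)/\bar v$.

The solution has three steps. Theorem 1 designs the law on one channel. Theorem 2 constructs disjoint channels whose inlets cover almost all of $X_0$. Theorem 3 combines them, and Theorems 4 and 5 compare the outcome with what is possible.

## IV. Control Law for a Single Channel

**Theorem 1.** Let $Z$ be a $(c,\varepsilon)$-channel of length $S=cT+3$, where $\varepsilon\le1/(2c+1)$. There are a smooth static law $\kappa$, supported in the interior of the channel, and a compact subset $X_1$ of the inlet with the following property. For every disturbance, each solution from $X_1$ stays in the channel on $[0,T]$, and its phase satisfies
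$$t'-t-\varepsilon\ \le\ \tau(t')-\tau(t)\ \le\ c\,(t'-t+2\varepsilon),\qquad0\le t\le t'\le T. \tag{5}$$
The set $X_1$ can be chosen to miss an arbitrarily small volume of the inlet and to contain a given interior point of it.

*Proof.* Step A defines the law. Steps B and C prove the two inequalities in (5).

*Step A.* Cover $A$, up to small measure, by finitely many disjoint closed balls in $A$ of radius at most $R_0$. The number $R_0$ is fixed in Step C and depends only on the channel, $p$, $T$ and $\varepsilon$. If a point is prescribed, center one ball at its $\alpha$-coordinate. We define $\kappa$ separately over each ball, say with center $\alpha_0$ and radius $R$.

Take a small $\vartheta>0$, and then $\lambda>0$ with $(1-\vartheta)^2e^{\lambda S}<1$. For $\delta\in(0,1)$ put
$$\gamma(\tau):=(1-\vartheta)^2R^2e^{\lambda\tau},\qquad \xi:=\frac{\|\alpha-\alpha_0\|^2}{\gamma(\tau)},\qquad \sigma:=\tau+\delta\ln(1-\xi).$$
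These are functions of $x$ on the open set $\Omega:=\{0<\tau<S,\ \xi<1\}$, which lies over the ball. The control law is
$$u=\bar u\operatorname{sat}\Big(\frac{\bar u}{\delta}\,g^T(x)\nabla\sigma(x)\Big). \tag{6}$$
The part of $X_1$ over the ball is $\{\vartheta\le\tau\le\varepsilon,\ \|\alpha-\alpha_0\|\le(1-\vartheta)^2R\}$. For small $\vartheta$, this gives the last assertion of the theorem.

Let $K\ge1$ bound $|\dot\tau|$ along all solutions of (1) in the channel, and set
$$\xi_\delta:=\frac K{K+\lambda\delta},\qquad e_\delta:=-\delta\ln(1-\xi_\delta).$$
As $\delta\to0$, we have $\xi_\delta\to1$ and $e_\delta\to0$. Choose $\delta$ so that $\xi_\delta\ge(1-\vartheta)^2$, $e_\delta\le\vartheta/2$, and $\delta T+e_\delta\le\varepsilon$. Multiply (6) by a smooth cutoff with values in $[0,1]$ and compact support in $\Omega$. Take it equal to one on an open neighborhood $O$ of the compact set
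$$N:=\{\vartheta/2\le\tau\le S-1,\ \xi\le\xi_\delta\}.$$
This defines $\kappa$. Consider a solution from $X_1$ on the maximal initial subinterval of $[0,T]$ on which it stays in $O$.

*Step B.* Let $q:=g^T\nabla\sigma$ and $v:=v(\tau,\alpha)$. Since $\|w\|+\|v\|\le\bar u$, (2) gives $q^T(u+w-v)\ge-\delta$. In channel coordinates, $f+gv$ is $\partial_\tau$. Therefore
$$\dot\sigma\ \ge\ \partial_\tau\sigma-\delta\ =\ 1-\delta+\frac{\delta\lambda\xi}{1-\xi}. \tag{7}$$
On the other hand, $\dot\sigma=\dot\tau-\delta\dot\xi/(1-\xi)$ and $\dot\tau\le K$. Hence
$$\dot\xi\le\frac K\delta(1-\xi)-\lambda\xi .$$
The right side vanishes at $\xi_\delta$, and $\xi(0)\le\xi_\delta$. So $\xi\le\xi_\delta$ throughout, which means $0\le\tau-\sigma\le e_\delta$. Integrating (7) yields
$$\tau(t')-\tau(t)\ge(1-\delta)(t'-t)-e_\delta .$$
This proves the left inequality in (5), and also $\tau\ge\vartheta/2$.

*Step C.* Evaluate $Z$ and $p$ at $(\tau(t),\alpha_0)$, and let $e:=x-Z$. Then $\|e\|=O(R)$, with a constant that depends only on the channel. We have the identity
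$$p^T\partial_\tau Z\ \dot\tau=p^T\dot x-\frac d{dt}(p^Te)+\dot\tau\,(\partial_\tau p)^Te .$$
The first part of (4) gives $p^T\dot x\le1+O(R)$. Integrating, and using the second part of (4), we obtain
$$\frac{\tau(t')-\tau(t)}c-\varepsilon\ \le\ \int_{\tau(t)}^{\tau(t')}p^T\partial_\tau Z\,d\tau\ \le\ t'-t+CR,$$
where $C$ depends only on the channel, $p$ and $T$. The choice $R_0:=\varepsilon/C$ proves the right inequality in (5).

In particular, $\tau\le cT+(2c+1)\varepsilon<S-1$. The solution thus stays in the compact set $N\subset O$, and the subinterval is all of $[0,T]$. ∎

## V. Construction of Disjoint Channels

The inlets must fill almost all of $X_0$, yet the rest of each channel may have to pass through $X_0$ again. We therefore first contract the flow to thin strands, and then route the strands past each other.

**Lemma 4.** Let $\|v_*\|<\bar v$ and $f(q)+g(q)v_*\ne0$. There are an analytic chart $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ around $q$, an analytic matrix $B(s,y)$, and $\bar\omega>0$ with the following properties.

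1. Every solution of
$$dy/ds=B(s,y)\,\omega,\qquad\|\omega\|\le\bar\omega, \tag{8}$$
becomes a plan with $\|v\|<\bar v$ after a change of time with $0<dt/ds\le2$. Where $\omega=0$, we have $v=v_*$ and $dt/ds=1$.
2. For every $(s_0,y_0)$ in the chart and every small $\delta>0$, there is a smooth $\omega_0$ with $\|\omega_0\|<\delta$, supported in $I=(s_0,s_0+\delta)$, such that the columns of $\Psi(s)^{-1}B(s,y(s))$, $s\in I$, span $\mathbb R^{n-1}$. Here $y$ is the resulting solution from $(s_0,y_0)$ and $\Psi$ is the fundamental matrix of its variational equation.
3. From every point of the chart there is a family of plans with $\dot s>0$ whose endpoints fill a nonempty open set. They can be taken arbitrarily short, with smooth inputs that are arbitrarily close to $v_*$ and equal to $v_*$ near both ends.

We call the plans in part 3 *nudges*.

*Proof.* Choose a flow-box chart in which $f+gv_*=\partial_s$. There (3) reads
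$$\dot s=1+a^T(v-v_*),\qquad \dot y=B(v-v_*)$$
with analytic $a$ and $B$. The substitution $v=v_*+\omega/(1-a^T\omega)$ gives (8) and $dt/ds=1-a^T\omega$. Shrinking the chart and $\bar\omega$ proves part 1.

The fields $\partial_s+B\omega$, for constant $\|\omega\|<\delta$, generate the same module over the smooth functions as $f$ and the columns of $g$. Their Lie algebra therefore spans $\mathbb R^n$. Lemma 2 gives a piecewise constant input with values $\omega^1,\dots,\omega^n$, switching instants $s_1<\dots<s_{n-1}$, and final instant $s_n$, all in $I$, whose endpoint has rank $n$ in $(s_1,\dots,s_n)$. The first coordinate of the endpoint is $s_n$. Hence the vectors
$$\frac{\partial y(s_n)}{\partial s_j}=\Psi(s_n)\Psi(s_j)^{-1}B(s_j,y(s_j))(\omega^j-\omega^{j+1}),\qquad j<n,$$
are linearly independent. The spanning property persists under changes of the input that are small in $L^1$, so smoothing proves part 2.

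Part 2 says that the linearization is controllable on $I$. Thus $n-1$ smooth variations of $\omega_0$, supported in $I$, move $y(s_0+\delta)$ over an open set. Varying also the final value of $s$ proves part 3. ∎

Since $g\neq0$, a suitable $v_*$ exists at every point. A *box* is a set $[0,\ell]\times D$ in such a chart, after a shift of $s$, where $D$ is a closed cube.

**Definition 4.** A *collector* in a box is a smooth family $P(s,\alpha,\eta)=(s,y(s,\alpha,\eta))$, $s\in[0,\ell]$, of solutions of (8) with $y\in\operatorname{int}D$. The parameter $\alpha$ ranges over a closed cube $A\subset\mathbb R^{n-1}$, and $\eta\ge0$ is small. The inputs $\omega(s,\alpha,\eta)$ are smooth and vanish near $s=\ell$. We require that

- $P(\cdot,\cdot,\eta)$ is an embedding for each $\eta>0$, and
- $P(\ell,\alpha,0)$ is one point, the *tip*, for all $\alpha$.

The curves $P([0,\ell],\alpha,0)$ are the *lines* of the collector.

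**Lemma 5.** Every box contains finitely many collectors, with pairwise disjoint images at $\eta=0$, such that for some $\ell'<\ell$ the maps $P(\cdot,\cdot,0)$ embed $[0,\ell']\times A$. They can be chosen so that these embedded sets fill the box up to arbitrarily small volume.

*Proof.* Choose $\ell'$ close to $\ell$, a cube $D'\subset\operatorname{int}D$ of almost full measure, and a small $\vartheta\in(0,1)$. Take $\omega_0$ from Lemma 4 at $s_0=\ell'$ and the center of $D'$, supported in $(\ell',\ell)$. Take it so small that $\|\omega_0\|\le\bar\omega/2$ and its flow $\Gamma_s$ keeps $D'$ inside $\operatorname{int}D$. Note that $\Gamma_s$ is the identity for $s\le\ell'$.

Writing $y=\Gamma_s(Y)$ turns (8) into
$$dY/ds=\tilde B(s,Y)(\omega-\omega_0),\qquad \tilde B(s,Y):=\big(\partial_Y\Gamma_s(Y)\big)^{-1}B(s,\Gamma_s(Y)),$$
and $\tilde B$ is analytic in $Y$. By Lemma 4 there are $s_j\in(\ell',\ell)$ and $\omega_j\in\mathbb R^m$, $1\le j<n$, such that the matrix with columns $\tilde B(s_j,Y)\omega_j$ is invertible at the center of $D'$. By analyticity, it is invertible at almost every $Y_*\in\operatorname{int}D'$. Fix such a point and call the matrix $M$.

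Let $\beta_j\ge0$ be smooth, with integral one and support near $s_j$. For $\alpha\in A:=[-r,r]^{n-1}$ and $\eta\in[0,1]$, solve backwards
$$\frac{dY}{ds}=-\tilde B(s,Y)\sum_j\alpha_j\beta_j(s)\omega_j,\qquad Y(\ell)=Y_*+\eta M\alpha .$$
For small $r$ the corresponding input $\omega$ is admissible. Moreover, $Y=Y_*+O(r)$, and the transition matrix of the variational equation is $\Phi=I+O(r)$. Differentiation gives
$$\frac{\partial Y}{\partial\alpha_j}=\eta\,\Phi(s,\ell)M_j+\int_s^\ell\beta_j(s')\,\Phi(s,s')\,\tilde B(s',Y)\,\omega_j\,ds',$$
where $M_j$ is the $j$th column of $M$. Each vector multiplying the nonnegative weights $\eta$ and $\beta_j(s')$ is close to $M_j$. Hence, for narrow supports and all small $r$,
$$\frac{\partial Y}{\partial\alpha}=M(I+H)\Delta,\qquad \Delta:=\operatorname{diag}\Big(\eta+\int_s^\ell\beta_j\Big),\qquad\|H\|_\infty\le\vartheta, \tag{9}$$
uniformly in $(s,\alpha,\eta)$. Here $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm.

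The matrix $\Delta$ does not depend on $\alpha$. Integrating (9) along segments of $A$ shows that $\alpha\mapsto Y$ is an embedding whenever $\Delta$ is invertible. This is so for $\eta>0$, and also for $\eta=0$ and $s\le\ell'$, where $\Delta=I$. Thus $P:=(s,\Gamma_s(Y))$ is a collector.

At $\eta=0$ we have $Y(s,0,0)=Y_*$, so (9) confines $Y$ to the parallelepiped $Y_*+(1+\vartheta)MA$ for all $s$. For $s\le\ell'$, the image of $A$ occupies at least the fraction $\big(\frac{1-\vartheta}{1+\vartheta}\big)^{n-1}$ of it. By Vitali's theorem, finitely many disjoint such parallelepipeds cover $D'$ up to small measure. Their collectors have the stated properties. ∎

Given finitely many collectors, let $\Lambda(X)$ be the total measure of the parameters $\alpha$ whose lines meet the compact set $X$.

**Lemma 6.** Let $n\ge3$, and assume (D) or (K). Consider finitely many disjoint boxes, containing finitely many collectors with disjoint images at $\eta=0$. Assign to collector $i$ an input $v_i$ on $[0,S]$ with $\|v_i\|\le\bar v$. For every $\varepsilon>0$ there are pairwise disjoint embedded plans $\zeta_i$ on $[0,S]$, the *tails*, such that:

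1. $\zeta_i$ starts at the tip of collector $i$. Its input is smooth, has norm less than $\bar v$, equals the $v_*$ of its box near time zero, and is within $\varepsilon$ of $v_i$ in $L^1$.
2. On an initial interval $(0,t_i]$, the tail lies in the chart of its box, outside all boxes, with $\dot s>0$. Moreover, $\Lambda\big(\bigcup_i\zeta_i([t_i,S])\big)<\varepsilon$.
3. In case (D), $\zeta_i$ spends time less than $\varepsilon$ in $E$.

*Proof.* Call a point $q$ *good* if $\Lambda(\{q\})=0$ and, in case (D), $q\notin E$. Each line is a null set, so almost every point is good by Fubini's theorem. At a good point the matrix $[f\ g]$ has rank at least two. In case (K), this holds because Assumption 2 forces $m\ge2$.

Let $L$ bound the Jacobians of $f+gv$, $\|v\|\le\bar v$, on the set reachable from the boxes within time $S+1$. After an approximation in $L^1$, each $v_i$ has norm less than $\bar v$ and is constant on intervals of length $T_0$, where $e^{LT_0}<2$. Under a constant input, $\dot z$ solves the variational equation, so $\|\dot z(t)-\dot z(0)\|\le(e^{Lt}-1)\|\dot z(0)\|$. Therefore
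$$\dot z(0)\ne0\quad\Longrightarrow\quad\dot z(0)^T\dot z(t)>0\ \text{ on }[0,T_0]. \tag{10}$$

We build the tails one at a time. The *obstacle* consists of all tips and all tails already built. Start at the tip with a nudge that ends at a good point. If it is short, it meets the boxes and the obstacle only at its start. Its duration is $t_i$.

Suppose the plan built so far is embedded, meets the obstacle only at its start, and ends at a good point $q$ with an input that is constant, equal to $v^-$, near the end. Let $v^+$ be the next value of $v_i$. We append three pieces.

*Transition.* Change $v^+$ slightly so that the two vectors $f(q)+g(q)v^\pm$ are independent. Some linear functional is positive on both. It increases strictly along every plan near $q$ whose input is near the segment $[v^-,v^+]$. Take a small closed ball $O$ around $q$ that misses the obstacle and meets the existing plan only within a final piece on which this functional increases. Inside $O$, move the input smoothly along the segment to $v^+$, arriving at a point $q'$.

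*Nudge.* Still inside $O$, append a nudge from $q'$ with $v_*=v^+$. The functional keeps increasing, so the plan remains embedded. The endpoint $q''$ can be chosen freely in an open set.

*Arc.* Follow $F:=f+gv^+$ from $q''$ for time $T_0$. By (10) and continuity, $F(q')^Tz$ increases strictly along the nudge and the arc, provided the nudges are small. These two pieces therefore form an embedded curve.

It remains to choose $q''$. For any fixed smooth curve $\chi$, the points whose arcs meet $\chi$ lie in the image of
$$(t,s)\mapsto e^{-tF}(\chi(s)).$$
This image is a null set because $n\ge3$. So for almost every $q''$, the arc misses the obstacle and the plan up to $q'$. Apply the same observation to each line and use Fubini's theorem: for almost every $q''$, the arc has $\Lambda$-measure zero. In case (D), Fubini's theorem also shows that almost every arc spends no time in $E$ and ends outside $E$. Fix such a $q''$. The induction hypothesis is restored.

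Since lines are compact and $q$ is good, $\Lambda(O)\to0$ as the radius of $O$ tends to zero. The number of steps is fixed in advance. We can thus make the sum of the numbers $\Lambda(O)$, the changes of the values $v^+$, and the total duration of all transitions and nudges as small as required. Truncation at time $S$ completes the tail. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, let $n\ge3$, and assume (D) or (K). For each $x_0$ in a compact set $X_0$, let $z_{x_0}$ be a plan on $[0,S]$ from $x_0$. For every small $\varepsilon>0$ there are finitely many disjoint $(c,\varepsilon)$-channels of length $S$ such that:

1. each channel satisfies $\|Z(\tau,\alpha)-z_{x_0}(\tau)\|<\varepsilon$ for some $x_0\in X_0$ and all $(\tau,\alpha)$;
2. the inlets cover $X_0$ up to volume $\varepsilon$.

If $X_0$ is a single point, it can be made an interior point of an inlet.

*Proof.* *Step A: collectors and tails.* Let $\varepsilon_1>0$ be small. By Vitali's theorem, cover $X_0$ up to volume $\varepsilon_1$ by finitely many disjoint boxes that meet $X_0$ and have diameter and length $\ell$ below $\varepsilon_1$. Fill them with collectors by Lemma 5, again losing volume at most $\varepsilon_1$.

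In each box pick $x_0\in X_0$, and assign the input of $z_{x_0}$ to all collectors of that box. In case (K), first replace this input by one of constant norm $\bar v$. Such inputs are weakly dense, so by Lemma 1 the plan need only change by $\varepsilon_1$.

Apply Lemma 6 with a tolerance below $\varepsilon_1$. Discard the closed set of parameters whose lines meet $\bigcup_i\zeta_i([t_i,S])$. Among the remaining parameters, retain finitely many disjoint closed balls of almost full measure. If the tolerance is small enough, this removes volume at most $\varepsilon_1$ from the sets $P([0,\ell']\times A,0)$.

*Step B: gluing.* A tail is an embedded arc, so its input extends to a smooth function $\tilde v(x)$ near the arc, with $\|\tilde v\|<\bar v$ and $\tilde v=v_*$ near the tip. The tail is an integral curve of $\tilde F:=f+g\tilde v$, and $\tilde F=\partial_s$ near the tip. The map $(t,y)\mapsto e^{t\tilde F}(\ell,y)$ has a nonsingular Jacobian and is injective along the tail. It is therefore an embedding for $t\in[0,S]$ and $(\ell,y)$ near the tip. For small $\eta>0$, extend the collector by
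$$P(\ell+t,\alpha,\eta):=e^{t\tilde F}\big(P(\ell,\alpha,\eta)\big).$$
The extended map is smooth and is an embedding on each of the parts $s\le\ell$ and $s\ge\ell$.

Restrict $\alpha$ to the retained balls. The portion with $0<t\le t_i$ lies outside all boxes when $\eta$ is small. As $\eta\to0$, the portion with $t\ge t_i$ converges to $\zeta_i([t_i,S])$, which has positive distance from all retained lines. Distinct tails have positive distance from each other, as do distinct collectors. So for small $\eta$, the extended maps are embeddings with disjoint images. Reparametrize each curve by time, starting from $s=0$, and truncate at $S$. This gives one channel for each retained ball.

*Step C: verification.* Each curve spends time at most $2\varepsilon_1$ in its collector. Afterwards its state and input are arbitrarily close to those of the tail. Lemma 1 gives assertion 1 for small $\varepsilon_1$ and $\eta$.

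The parts $0\le s\le\ell'$ of the channels are disjoint and lie in the boxes and in the inlets. Their volumes converge to those at $\eta=0$. This gives assertion 2.

For (4) in case (D), take $p:=\Pi f/(\|\Pi f\|^2+\varsigma)$, evaluated at $Z$, with $\varsigma>0$. For every $d$,
$$p^T(f+gd)=\frac{\|\Pi f\|^2}{\|\Pi f\|^2+\varsigma}\in[0,1].$$
Outside $E$ this tends to one as $\varsigma\to0$. By Lemma 6, we can fix $\varsigma$ so that the integral in (4) along each tail is below $\varepsilon_1$. Then (4) holds for small $\varepsilon_1$ and $\eta$.

In case (K), take $p:=g(g^Tg)^{-1}v/\big(\bar v(\bar u+\bar w)\big)$. Then $p^Tgd\le1$ for $\|d\|\le\bar u+\bar w$, and $p^T\partial_\tau Z=\|v\|^2/(c\bar v^2)$. Since $\|v\|$ is close to $\bar v$ in $L^1$, (4) follows.

If $X_0=\{x_0\}$, take a box in which $x_0=(\ell/2,0)$, and use the single collector $P=(s,\eta\alpha)$. All its lines coincide, so none is discarded when the tolerance is small. Retain a ball centered at $\alpha=0$. ∎

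## VI. Control Strategy for Bounded Formulas

We first show that one static law can execute an arbitrary family of plans.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $n\ge3$, and assume (D) or (K). Let $T,\varepsilon>0$. For each $x_0$ in a compact set $X_0$, let $z_{x_0}$ be a plan on $[0,cT]$ from $x_0$. There are a smooth, compactly supported static law and a compact set $X_1$ with $\operatorname{vol}(X_0\setminus X_1)<\varepsilon$ such that every closed-loop solution from $X_1$, under every disturbance, satisfies
$$\|x(t)-z_{x_0}(\theta(t))\|<\varepsilon\qquad\text{on }[0,T] \tag{11}$$
for some $x_0\in X_0$ and some Lipschitz $\theta$ with $\theta(0)=0$ and $1\le\dot\theta\le c$. If $X_0$ is a single point, $X_1$ contains it.

*Proof.* Extend the plans to length $S=cT+3$. Apply Theorem 2 with a small tolerance $\varepsilon_1$, and add the laws that Theorem 1 gives for the channels. Their supports are disjoint, so the input bound is kept. Let $X_1$ be the union of the corresponding sets.

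Along a solution from $X_1$, we have $\|x(t)-z_{x_0}(\tau(t))\|<\varepsilon_1$. Define
$$\psi(t):=\max_{s\le t}\big(\tau(s)-\tau(0)-s\big),\qquad \theta(t):=t+\min_{s\le t}\big(\psi(s)+(c-1)(t-s)\big).$$
Since $\psi$ is nondecreasing, $\theta(0)=0$ and $1\le\dot\theta\le c$. By (5), $\psi(t)$ exceeds $\tau(t)-\tau(0)-t$ by at most $\varepsilon_1$, and $\psi(t)-2c\varepsilon_1\le\theta(t)-t\le\psi(t)$. Hence $|\theta-\tau|\le(2c+1)\varepsilon_1$. The plans are uniformly Lipschitz, so (11) holds for small $\varepsilon_1$. ∎

For the converse results we need formulas that prescribe a plan $z$ on $[0,T]$. Choose a partition $0=t_0<\dots<t_k=T$ so that $z$ varies by less than $\delta$ on each interval, and put
$$\phi[z,\delta]:=\bigwedge_{j<k}G_{[t_j,t_{j+1}]}\big(3\delta-\|x-z(t_j)\|\ge0\big).$$
This formula belongs to the fragment of [6]. By Lemmas 1 and 3, $J>\delta$ near $z(0)$. Also,
$$\rho^{\phi[z,\delta]}(x)\ge0\quad\Longrightarrow\quad\|x(t)-z(t)\|\le4\delta\ \text{ on }[0,T]. \tag{12}$$

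The next theorem solves Problem 1.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $0<\bar w<\bar u$. Static feedback is complete for (1) if and only if
$$n\ge3\qquad\text{and}\qquad f(x)\notin\operatorname{range}g(x)\ \text{ for some }x. \tag{13}$$
Under (13), the laws can be taken smooth, and $\sup_\kappa J^\kappa(x_0)=J(x_0)$ for every bounded formula and every $x_0$. The sufficiency statements also hold for $\bar w=0$.

*Proof.* *Step A: sufficiency.* Condition (13) gives case (D), so $c=1$ and $\theta(t)=t$. Apply Theorem 3 to the optimal plans of Lemma 3. By (11), $x$ is uniformly close to $z_{x_0}$, and in particular $x(0)$ is close to $x_0$. Uniform continuity of $\rho^\phi$ and $J$ gives $\rho^\phi(x)\ge J(x(0))-\varepsilon$ if the tolerance is small. Taking $X_0=\{x_0\}$ gives the pointwise statement.

*Step B: failure when $E=\mathbb R^n$.* This includes $n=1$. Write $f=gb$ with $b$ analytic. Choose an injective plan $z$ on a short interval $[0,T]$. Let $X$ be the closed unit neighborhood of its image, and put
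$$\nu_0:=\frac{\bar w}{\bar u+\max_X\|b\|}\in(0,1).$$
Take $\delta\le1/4$ with $8\delta<\|z(T)-z((1-\nu_0)T)\|$, and let $\phi=\phi[z,\delta]$.

Suppose $J^\kappa(x_0)\ge0$ for some static law and some $x_0$. By (12), the undisturbed solution $x$ stays in $X$. The slowed signal $t\mapsto x((1-\nu_0)t)$ is also a closed-loop solution, for the admissible disturbance $w=-\nu_0(b+\kappa)$. Applying (12) to both solutions puts $x((1-\nu_0)T)$ within $4\delta$ of $z((1-\nu_0)T)$ and of $z(T)$. This is impossible. Thus $J^\kappa<0$ everywhere, whereas $J>\delta$ on an open set.

*Step C: failure when $n=2$.* By Assumption 2, $[f\ g]$ has rank two at some point $q$. Choose two constant inputs in (3) with independent velocities at $q$. In suitable affine coordinates, $q=0$ and these velocities are the unit vectors $e_1,e_2$. Let $z_1,z_2$ be the corresponding plans on $[0,T]$ with $z_i(T/2)=0$. Put $\phi:=\phi[z_1,\delta]\vee\phi[z_2,\delta]$, with $T$ small and $\delta$ much smaller than $T$. Then $J>\delta$ on small balls $O_i$ around $z_i(0)$, and a signal from $O_i$ can only satisfy the $i$th disjunct.

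Suppose one static law has $J^\kappa\ge0$ at a point of each ball. By (12), its undisturbed solutions from these points satisfy
$$\|x_i(t)-(t-T/2)e_i\|_\infty\le T/20 .$$
The Poincaré–Miranda theorem gives $t_1,t_2$ with $x_1(t_1)=x_2(t_2)$, and necessarily $|t_i-T/2|\le T/10$. The closed loop is autonomous, so $x_1(t_1+T/3)=x_2(t_2+T/3)$. The first coordinate of the left side is at least $T/3-3T/20>T/20$, while that of the right side is at most $T/20$. This is a contradiction. Hence every static law has $J^\kappa<0$ on all of $O_1$ or on all of $O_2$. ∎

For driftless systems, the change of pace used in Step B is the only loss. Define
$$J_\nu(x_0):=\sup_z\ \inf_\theta\ \rho^\phi(z\circ\theta). \tag{14}$$
Here $z$ ranges over the solutions of $\dot z=g(z)u$ from $x_0$ with $\|u\|\le\bar u$, and $\theta$ ranges over the Lipschitz functions with $\theta(0)=0$ and $|\dot\theta-1|\le\nu$.

**Theorem 5.** Let Assumptions 1 and 2 hold with $f=0$ and $n\ge3$, and let $\phi$ be a bounded formula. Then
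$$\sup_\kappa J^\kappa(x_0)=J_\nu(x_0)\qquad\text{for every }x_0 .$$
For every compact $X_0$ and $\varepsilon>0$, one smooth static law satisfies $J^\kappa\ge J_\nu-\varepsilon$ on $X_0$ outside a set of volume less than $\varepsilon$.

*Proof.* Let $z$ be the undisturbed solution under a static law $\kappa$. For each $\theta$ in (14), $z\circ\theta$ is the closed-loop solution for $w=(\dot\theta-1)\kappa$, and $\|w\|\le\bar w$. Hence $J^\kappa\le J_\nu$.

Conversely, let $z$ be nearly optimal in (14). Then $\tilde z(t):=z((1-\nu)t)$ is a plan. In case (K) we have $c=(1+\nu)/(1-\nu)$. So the signals $\tilde z\circ\tilde\theta$ with $\tilde\theta(0)=0$ and $1\le\dot{\tilde\theta}\le c$ are exactly the signals $z\circ\theta$ in (14). The function $J_\nu$ is continuous by Lemma 1. Theorem 3 now gives both assertions, as in Step A above. ∎

The systems of [6] are fully actuated, so they violate (13). Their inputs are unrestricted, however, and so $\nu$ can be made small.

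**Corollary 1.** Consider $\dot x=f(x)+g(x)u+w$ with $n\ge3$, locally Lipschitz $f$ and $g$, positive definite $gg^T$, $w$ in a known bounded set, and no input bound. Let $\phi$ be a bounded formula. Suppose that from each point of a compact set $X_0$ some continuous signal has robustness greater than $r$. Then for each $\varepsilon>0$, a bounded, locally Lipschitz feedback $u(x)$ guarantees $\rho^\phi(x)>r$ from all of $X_0$ except a set of volume less than $\varepsilon$. The design uses $f$ only through a bound on a compact set.

*Proof.* By compactness, translates of finitely many Lipschitz signals give signals $z_{x_0}$ from all $x_0\in X_0$, with a common Lipschitz constant $M$ and robustness at least some $r'>r$. Extend them as constants beyond the horizon $T$. Let $X$ be a compact set containing the unit neighborhood of their images, and let $\bar w$ bound $\|f+w\|$ on $X$.

Apply Theorem 3 to $\dot x=u'+w'$, with $\bar u>\bar w+M$ so large that $M(c-1)T$ is small. Use the resulting law $\kappa$ in $u=g^T(gg^T)^{-1}\kappa(x)$. As long as the state is in $X$, the signal $w'=f+w$ is an admissible disturbance. Then (11) keeps $x(t)$ close to $z_{x_0}(t)$. So the state does not leave $X$ on $[0,T]$, and $\rho^\phi(x)>r$ for small tolerances. ∎

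**Remark 1.** The exceptional set in Definition 2 is unavoidable, and it cannot in general be null. Take an injective plan $z_1$ on $[0,T]$ and a plan $z_2$ from $z_1(T/2)$ with $z_2(T/2)\ne z_1(T)$. Let $\phi=\phi[z_1,\delta_1]\vee\phi[z_2,\delta_2]$, with $\delta_2$ small and $\delta_1$ much smaller. Suppose the undisturbed solution of a static law from $z_1(0)$ has nonnegative robustness. At time $T/2$ it passes through a point near $z_2(0)$ at which $J>\delta_2$. Started at that point, the closed loop continues along $z_1$ and violates both disjuncts. Negative robustness is an open condition. So every static law fails on a nonempty open set on which $J>\delta_1$.

**Remark 2.** The positive results use only uniform continuity of $\rho^\phi$ on bounded sets, so they apply to any trajectory reward with this property. Robustness is also bounded over the solutions from a compact set. Hence, under the hypotheses of Theorem 4 and (13), $\sup_\kappa\mathbb E\,J^\kappa=\mathbb E\,J$ for every compactly supported initial distribution with a density. Adding time or an automaton state to a policy's arguments then cannot raise the supremum of its performance, although it may make a good policy much simpler.

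## VII. Examples

The examples are solved in closed form, and no simulation is used.

**Example 1.** Static feedback is complete for the following systems, with disturbances as in (1):

- every controllable linear system with $n\ge3$ whose input matrix has rank $m<n$, since controllability prevents the drift from staying in the range of that matrix;
- the fixed-speed vehicle $\dot x_1=\cos x_3$, $\dot x_2=\sin x_3$, $\dot x_3=u+w$, for which $E=\emptyset$;
- every analytic mechanical system $M(q)\ddot q+N(q,\dot q)=u+w$ with invertible $M$, at least two degrees of freedom, and the boundedness property in Assumption 1. Here $E=\{\dot q=0\}$.

In the last case the clock is the relation between position and velocity, which the disturbance cannot alter. The double integrator on a line has the same relation, but $n=2$, so static feedback is not complete for it.

**Example 2.** Consider $\dot x=u+w$ in $\mathbb R^3$ from $x_0=0$, with the task of waiting and then meeting a deadline:
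$$\phi=G_{[0,7]}(x_1\le1)\wedge F_{[7,10]}(x_1\ge4).$$
By Lemma 3, a controller with a clock can guarantee a positive margin exactly when $\bar u>1+\bar w$.

In (14), the fastest clock forces $z_1<1$ until time $7(1+\nu)$. The slowest forces $z_1>4$ at some time up to $10(1-\nu)$. This requires $\bar u\big(10(1-\nu)-7(1+\nu)\big)>3$. The inequality is also sufficient: wait just below $1$ until time $7(1+\nu)$, then move at full speed. By Theorem 5, a static law can guarantee a positive margin exactly when
$$\bar u>1+\tfrac{17}{3}\,\bar w .$$
For the same task and the dynamics $\ddot x=u+w$, Theorem 4 shows that dropping the clock needs no additional input.

## VIII. Conclusion

For analytic, accessible systems satisfying Assumption 1, with Euclidean bounds $\bar u>\bar w>0$ on the input and a matched disturbance, we characterized when bounded STL specifications need neither clock nor memory. Static feedback approaches the optimal worst-case robustness outside an arbitrarily small volume of initial states exactly when the dimension is at least three and the drift is not everywhere in the range of the input matrix. For driftless systems of dimension at least three, the loss is that of a clock with rate error $\bar w/\bar u$.

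The construction stores the progress of a task in the fine structure of the state. Its laws are Lipschitz and so tolerate sufficiently small measurement errors, but their gains may be very large, and we have not quantified that tolerance. Unbounded formulas and unmatched disturbances for underactuated systems are not covered. The exact static value also remains open for planar systems and for a nonzero drift that lies everywhere in the range of the input matrix.
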